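# Evaluating LLMs on a Finite Sampling Budget: Exact Local and Uniform Efficiency Bounds for Comparative Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary signals such as pairwise comparisons can sharpen estimates of an LLM's accuracy. Dong et al. (2026) proved that a one-step estimator built on them is efficient if a regression is estimated consistently and the number $M$ of Monte Carlo draws per prompt diverges. We remove both conditions and determine the optimal variance at every budget $M>0$. Assuming only a finite second moment, we construct an exactly unbiased, asymptotically normal estimator that is locally minimax among all adaptive sampling procedures. The earlier bound is the case $M=\infty$. For bounded metrics and text-valued signals, we also find the exact minimax variance when the guarantee must hold however the models' behavior is arranged across prompts. It equals the variance of the best unbiased sequential rule for one prompt. The same estimator attains both bounds.

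## 1 Introduction

Mathematical benchmarks are small and LLM outputs are random, so reported accuracies are noisy. Dong et al. (2026) reduce this noise by asking the target model to compare auxiliary solutions and using the comparisons as control variates. Their main result (Theorem 4.5 there) gives an asymptotically normal estimator whose variance is the semiparametric bound $\sigma^2_{\rm eff}$.

Besides a second moment, that theorem needs an $L_2$-consistent estimate of the outcome regression and a diverging number $M$ of extra draws per prompt. Yet each draw costs several LLM calls, and their benchmark experiments use $M=10$ with a fixed pretrained regressor. At fixed $M$, even with the true regression, their estimator has variance $\sigma^2_{\rm eff}+\Delta/M$, where $\Delta=\sigma^2_{\rm naive}-\sigma^2_{\rm eff}$. At $M=1$ it gains nothing. We therefore ask: *What is the smallest variance that any procedure can reach with $M$ draws per prompt on average, and can it be reached with no assumption on the regression?*

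A procedure may be biased, revisit prompts, and let the draws at one prompt guide the sampling of another. We show that the answer is nevertheless governed by unbiased rules acting on one prompt at a time. The paper makes three contributions.

1. **Efficiency at Every Budget.** We give the optimal variance $V_P(M)$ explicitly, attain it under the moment condition alone, and prove a matching lower bound over all adaptive procedures (Theorem 4.2).
2. **Uniform Efficiency.** Reaching $V_P(M)$ involves learning how behavior depends on the prompt, which cannot be done uniformly over distributions. We identify the exact uniform bound $V^*_\Pi(M)$ and attain it with the same estimator (Theorem 4.5). This is the main technical result.
3. **Variance Reduction.** For informative signals, $V_P(M)$ is strictly below both the naive and the one-step variance. Reaching $\sigma^2_{\rm eff}$ from samples requires $M\to\infty$, but no extra draws are needed when a full-support generator reports its probabilities (Section 4.3).

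### 1.1 Related Work

**Budgeted LLM Evaluation.** The closest work is Dong et al. (2026). Optimal use of finitely many auxiliary observations is familiar from semi-supervised inference (Zhang et al., 2019; Angelopoulos et al., 2023). Cowen-Breen et al. (2026) optimize a fixed allocation among predictors. Hu et al. (2026) allocate repeated responses using predictable weights and compare with an oracle under a known prior. Our lower bounds restrict neither the design nor the estimator.

**Adaptive Sampling.** The allocation behind $V_P(M)$ is a constrained form of that of Neyman (1934). Pilot designs appear in Hahn et al. (2011), and the lower bound in Theorem 4.2 follows the least favorable submodel argument of Armstrong (2022). These results concern observed strata or covariates.

The nearest precedent for Theorem 4.5 is Lee and Valiant (2021). They estimate the mixing proportion of two known populations of coins, and show that single-coin linear estimators are optimal up to a constant factor under a cap on the flips per coin. We borrow their device of simulating all units but one. Our result has the exact constant, an unknown nonparametric population, and no cap per prompt. The exponent $4/3$ in Corollary 4.8 was found by Carpentier and Munos (2012) for the pseudo-regret of stratified sampling.

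**Semiparametric Inference and Unbiased Simulation.** Selecting a correction by its empirical variance follows Rubin and van der Laan (2008). Uniformity over unstructured covariates is the viewpoint of Robins and Ritov (1997). Our use of duality descends from Barankin (1949) and Polyanskiy and Wu (2019). We also use randomized multilevel debiasing (Blanchet and Glynn, 2015) and likelihood-ratio control variates (Owen and Zhou, 2000).

## 2 Problem Set-up

Let $X\in\mathcal X$ be a prompt and $Z\in\mathcal Z$ an auxiliary signal, for instance two reasoning chains and a preference between them. Both spaces are standard Borel. Let $A=\phi(Y,G)$ be the score of the response $Y$ against the ground truth $G$. We write $P$ for the law of $(X,Z,A)$ and $p(\cdot\mid x)$ for the law of $Z$ given $X=x$. The target is $\theta=\mathbb EA$. Define

$$\tau(X,Z)=\mathbb E[A\mid X,Z],\qquad m(X)=\mathbb E[A\mid X],\qquad v(X)=\operatorname{Var}(\tau(X,Z)\mid X).$$

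With $\Delta=\mathbb Ev(X)$ and $\sigma^2_{\rm naive}=\operatorname{Var}A$, the bound of Dong et al. is

$$\sigma^2_{\rm eff}=\operatorname{Var}m(X)+\mathbb E(A-\tau)^2=\sigma^2_{\rm naive}-\Delta .$$

A **procedure with budget $M$** observes $N$ independent copies $(X_i,Z_i,A_i)$ and then makes at most $MN$ queries. Each query picks an index $i$, using everything seen so far and independent randomization, and returns a fresh draw from $p(\cdot\mid X_i)$. The procedure has no other access to $P$, and $M$ need not be an integer. The algorithm of Dong et al. is such a procedure. The risk of an output $\tilde\theta$ is

$$\mathcal R_N(\tilde\theta,P)=N\,\mathbb E_P(\tilde\theta-\theta(P))^2 .$$

## 3 Method

### 3.1 Unbiased Single-Prompt Rules

**Definition 3.1 (Rule).** A *rule* observes one triple $(X,Z_0,A)$ and requests draws $Z_1,Z_2,\dots$ one at a time, possibly using randomization. It stops after $K$ draws and returns $U=A+C$, where $K$ and $|C|$ are bounded by a constant. Its *cost* is $\mathbb EK$. It is *unbiased* if $\mathbb E_PC=0$ for every $P$, and *blind* if it does not read $X$. The *naive rule* has $K=C=0$.

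**Proposition 3.2 (Pooled Correction).** *Suppose $\mathbb EA^2<\infty$. Let $g(x,z)$ and $k(x)\ge1$ be bounded and measurable. Put $K=\lfloor k(X)+\xi\rfloor-1$, with $\xi$ independent and uniform on $[0,1)$. Then*

$$U_{g,k}=A-g(X,Z_0)+\frac1{k(X)}\sum_{l=0}^Kg(X,Z_l)$$

*is an unbiased rule of cost $\mathbb Ek-1$, and*

$$\operatorname{Var}U_{g,k}\le\sigma^2_{\rm eff}+\mathbb E[v/k]+\mathbb E(g-\tau+m)^2 .$$

This leads us to define $V_P(\infty)=\sigma^2_{\rm eff}$ and, for $0<M<\infty$,

$$V_P(M)=\sigma^2_{\rm eff}+\inf\{\mathbb E[v/k]:\ k\ge1,\ \mathbb Ek\le1+M\}. \tag{3.1}$$

If $\Delta>0$, choose $\rho>0$ so that $k^*=\max(1,\sqrt v/\rho)$ has mean $1+M$. This function minimizes $v/k+\rho^2k$ pointwise over $k\ge1$. It therefore attains the infimum, and

$$V_P(M)=\sigma^2_{\rm eff}+\mathbb E\min\{v,\rho\sqrt v\}.$$

If $\Delta=0$, put $k^*=1$ and $\rho=0$.

### 3.2 Budgeted One-Step Estimator

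Our estimator selects a rule from a countable *dictionary* that does not depend on $P$, $M$ or $N$. Fix countable algebras generating the Borel sets of $\mathcal X$ and $\mathcal X\times\mathcal Z$. The dictionary contains every $U_{g,k}$ for which $g$ and $k$ are rational simple functions over these algebras. In the setting of Section 4.2 it also contains the blind rules chosen in Step 1 of Appendix A.3. Countably many other unbiased rules, such as those built from pretrained regressors, may be added.

List the rules as $(K_j,C_j)_{j\ge1}$. Start with the naive rule, and repeat it as often as needed to ensure $K_j\le j$ and $|C_j|\le j$.

**Algorithm 1 (Budgeted One-Step Estimator).**

1. **Input:** the data and a budget $M$. Put $n=\lfloor N^{1/2}\rfloor$ and $J=\lfloor N^{1/20}\rfloor$. Let $L\le J$ be the largest number of draws that rules $1,\dots,J$ can request. If $nL>MN$, set every $U_i=A_i$ and go to line 5.
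2. **(Pilot)** For each $i\le n$, request $L$ draws, run rules $1,\dots,J$ on them, and set $U_i=A_i$. Let $\hat\kappa_j$ and $\hat r_j$ be the pilot averages of $K_j$ and $2AC_j+C_j^2$.
3. **(Selection)** Let $\hat\jmath$ minimize $\hat r_j$ over the $j\le J$ with $\hat\kappa_j\le\max(M-3/J,0)$.
4. **(Correction)** For $i=n+1,\dots,N$, let $U_i$ be the output of rule $\hat\jmath$ on prompt $i$ if at least $L$ queries remain. Otherwise set $U_i=A_i$.
5. **Output:** $\hat\theta=N^{-1}\sum_iU_i$ and $\hat\sigma^2=N^{-1}\sum_i(U_i-\hat\theta)^2$.

## 4 Theoretical Analysis

We first treat a fixed distribution and its local alternatives, then uniform guarantees, and finally the size of the gains. All proofs are in Appendix A.

### 4.1 Asymptotic Normality

**Assumption 4.1 (Moment Condition).** $\mathbb E_PA^2<\infty$.

Let $\mathcal N_r(P)$ be the set of laws $P'\ll P$ with $|dP'/dP-1|\le r$.

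**Theorem 4.2 (Efficiency at Every Budget).** *Let Assumption 4.1 hold, and let the budgets satisfy $M_N\to M\in(0,\infty]$.*

*(a) Algorithm 1 never exceeds its budget and is unbiased for every $N$. For every $c\ge0$ and every sequence $P_N\in\mathcal N_{c/\sqrt N}(P)$, under $P_N$,*

$$\sqrt N(\hat\theta-\theta(P_N))\xrightarrow{d}\mathcal N(0,V_P(M)),\qquad \mathcal R_N(\hat\theta,P_N)\to V_P(M),\qquad \hat\sigma^2\xrightarrow{p}V_P(M). \tag{4.1}$$

*(b) Every sequence of procedures $\tilde\theta$ with budgets $M_N$ satisfies*

$$\lim_{c\to\infty}\liminf_{N\to\infty}\sup_{P'\in\mathcal N_{c/\sqrt N}(P)}\mathcal R_N(\tilde\theta,P')\ge V_P(M).$$

**Remark 4.3.** At $M=\infty$, part (a) gives the limit law of Dong et al. without their consistency assumption. At every budget it gives valid Wald intervals when $V_P(M)>0$. For finite $M$, the alternatives in (b) also perturb the generator, since a procedure that only samples from it does not know it exactly.

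### 4.2 Uniform Efficiency

When $P$ is fixed and $N$ grows, every measurable function of the prompt can eventually be learned. On a real benchmark, one problem may say little about the models' behavior on another. We now ask for a guarantee that holds however behaviors are assigned to prompts.

**Assumption 4.4 (Text-Valued Data).** The set $\mathcal X$ is infinite, $\mathcal Z$ is countable, and $A$ takes values in a countable set $\mathcal A$ with $\{0,1\}\subset\mathcal A\subset[0,1]$.

Let $\Omega$ be the set of laws on $\mathcal A\times\mathcal Z$, with the total variation distance. The *type* of a prompt $x$ is the conditional law $\omega_x\in\Omega$ of $(A,Z)$. The *profile* $\Pi_P$ is the law of $\omega_X$. It records how common each behavior is, but not which prompts show it. Let $W$ be the 1-Wasserstein distance between profiles.

The variance and cost of a blind rule depend only on the profile, so we may define

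$$V^*_\Pi(M)=\inf\{\operatorname{Var}_\Pi U:\ (K,U)\text{ is a blind unbiased rule with }\mathbb E_\Pi K\le M\}.$$

**Theorem 4.5 (Uniform Efficiency).** *Under Assumption 4.4, for every law $\Pi$ on $\Omega$ and every $0<M<\infty$,*

$$\lim_{\delta\downarrow0}\liminf_{N\to\infty}\ \inf_{\tilde\theta}\sup_{W(\Pi_P,\Pi)\le\delta}\mathcal R_N(\tilde\theta,P)
=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\sup_{W(\Pi_P,\Pi)\le\delta}\mathcal R_N(\hat\theta,P)=V^*_\Pi(M).$$

*The infimum is over all procedures with budget $M$, and $\hat\theta$ is the output of Algorithm 1.*

**Remark 4.6.** The competing procedures may know $\Pi$, read the prompts, be biased, and spend the whole budget on one prompt. None of this improves on repeating one blind unbiased rule. If the score of a pretrained regressor is recorded as part of $Z$, the fixed-regressor algorithm of Dong et al. averages one particular blind unbiased rule. Its risk is therefore at least $V^*_{\Pi_P}(M)$.

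### 4.3 Variance Reduction

Write $\bar\sigma=\mathbb E\sqrt{v(X)}$.

**Corollary 4.7 (Strict Gain at Every Budget).** *Under Assumption 4.1, if $\Delta>0$ and $0<M<\infty$, then*

$$\frac{\bar\sigma^2}{M+1}\le V_P(M)-\sigma^2_{\rm eff}\le\min\Big\{\frac{\Delta}{M+1},\frac{\bar\sigma^2}{M}\Big\}.$$

*In particular, $\sigma^2_{\rm eff}<V_P(M)<\min\{\sigma^2_{\rm naive},\ \sigma^2_{\rm eff}+\Delta/M\}$.*

The ratio $\Delta/\bar\sigma^2$ can be arbitrarily large. For example, suppose $v$ is constant on a tenth of the prompts and zero elsewhere. Then $V_P(M)=\sigma^2_{\rm eff}+\Delta/(1+10M)$. A budget of $0.9$ thus matches the one-step estimator with $M=10$ and the true regression.

**Corollary 4.8 (Price of Uniformity).** *Under Assumption 4.4, $V_P(M)\le V^*_{\Pi_P}(M)\le\sigma^2_{\rm naive}$. There are absolute constants $c_1,c_2,M_0>0$ such that, for each $M\ge M_0$:*

*(a) if $\tau(X,Z)$ is a function of $Z$, then $V^*_{\Pi_P}(M)-V_P(M)\le c_1M^{-4/3}$;*

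*(b) some $P$ with $A=Z\in\{0,1\}$ has $V^*_{\Pi_P}(M)-V_P(M)\ge c_2M^{-4/3}$.*

The condition in (a) holds when the signal includes the score of an exact regressor.

By Theorem 4.2(b) and Corollary 4.7, no finite sampling budget reaches $\sigma^2_{\rm eff}$ when $\Delta>0$. Reported probabilities remove this obstacle.

**Proposition 4.9 (Efficiency without Extra Draws).** *Let Assumption 4.1 hold and let $\mathcal Z$ be countable. Suppose $p(z\mid x)\ge\underline p(z)>0$ for a known function $\underline p$, and each observation comes with the number $p(Z_i\mid X_i)$. With $M=0$ and a suitable fixed dictionary, Algorithm 1 is unbiased and satisfies (4.1) with limit $\sigma^2_{\rm eff}$, for all $P_N\in\mathcal N_{c/\sqrt N}(P)$ having the same generator as $P$.*

## 5 Conclusion

We have determined the local and uniform efficiency bounds for evaluation with auxiliary signals at every sampling budget, and one estimator attains both. The results are asymptotic in $N$, and we report no experiments. The universal dictionary establishes attainability; a small benchmark would call for a short, well-chosen one. The uniform bound is variational, and computing it quickly for large signal spaces is left open.

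## Appendix A. Omitted Proofs

**Notation.** We write $g_l=g(X,Z_l)$. For a type $\omega$, let $Q_\omega$ be its $\mathcal Z$-marginal and $m(\omega)$ the mean of $A$. Under $\mathbb E_\omega$, the pair $(A,Z_0)$ has law $\omega$, and $Z_1,Z_2,\dots$ are independent draws from $Q_\omega$.

**Preliminaries.** We use the van Trees inequality (Gill and Levit, 1995) in the following form. Consider an experiment indexed by $|h|\le h_0$, with positive densities smooth in $h$, Fisher information at most $I$, and a smooth target $\theta(h)$. For the prior density $\mu(h)=h_0^{-1}\cos^2(\pi h/2h_0)$, every estimator satisfies

$$\int\mathbb E_h(\tilde\theta-\theta(h))^2\mu(h)\,dh\ge\frac{\big(\int\theta'(h)\mu(h)\,dh\big)^2}{I+\pi^2/h_0^2}. \tag{A.1}$$

### A.1 Proof of Proposition 3.2

Given $X$, the count $K+1$ has mean $k$ and variance at most $1/4$, and it is independent of $A$ and the draws. This gives unbiasedness and the cost.

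Put $g^*=\tau-m$, $d=g-g^*$ and $D=k^{-1}\sum_{l=0}^Kd_l-d_0$. Then

$$U_{g,k}-\theta=(m-\theta)+(A-\tau_0)+k^{-1}\sum_{l=0}^Kg^*_l+D .$$

The second term is centered given $X$, $\xi$ and all the draws. The last two are centered given $X$, and their conditional covariance is $(k/k^2-1/k)\,\mathbb E[g^*d\mid X]=0$. So the four terms are orthogonal. The first three contribute $\sigma^2_{\rm eff}+\mathbb E[v/k]$, and

$$\mathbb E[D^2\mid X]=(1-1/k)\operatorname{Var}(d\mid X)+k^{-2}\operatorname{Var}(K\mid X)\,\mathbb E[d\mid X]^2\le\mathbb E[d^2\mid X].\qquad\square$$

### A.2 Proof of Theorem 4.2

Let $r_{N,j}$ and $\kappa_{N,j}$ denote the variance and cost of rule $j$ under $P_N$.

**Lemma A.1 (Selection).** *Let $M_N\to M\in(0,\infty]$, and let $P_N$ be any laws under which $A^2$ is uniformly integrable.*

*(i) If $j$ is fixed and $\limsup\kappa_{N,j}<M$, then $\limsup\mathcal R_N(\hat\theta,P_N)\le\limsup r_{N,j}$.*

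*(ii) If $\limsup\mathcal R_N(\hat\theta,P_N)\le V\le\liminf\min\{r_{N,j}:j\le J,\ \kappa_{N,j}\le M_N\}$, then (4.1) holds with limit $V$.*

*If no rule in the dictionary requests a draw, both claims hold for $M_N=0$ with the cost conditions dropped.*

*Proof.* **Step 1: The Pilot.** For large $N$ the pilot fits within the budget. The variable $2AC_j+C_j^2$ has mean $r_{N,j}-\operatorname{Var}A$, and its second moment is $O(J^4)$ uniformly in $j\le J$. Hence

$$e_N=\max_{j\le J}|\hat r_j+\operatorname{Var}A-r_{N,j}|\quad\text{satisfies}\quad\mathbb Ee_N^2=O(J^5/n)\to0 .$$

By Hoeffding's inequality, the event $E_N=\{\max_{j\le J}|\hat\kappa_j-\kappa_{N,j}|\le1/J\}$ fails with probability at most $2Je^{-2n/J^4}=o(N^{-2})$.

On $E_N$, for large $N$, a rule $j$ as in (i) is eligible, so $r_{N,\hat\jmath}\le r_{N,j}+2e_N$. Off $E_N$ we have $r_{N,\hat\jmath}=O(J^2)$. Thus $\limsup\mathbb Er_{N,\hat\jmath}\le\limsup r_{N,j}$. Taking $j=1$ shows that $\mathbb Er_{N,\hat\jmath}$ is bounded.

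**Step 2: The Budget.** Let $\theta^\circ$ be the estimator that ignores the budget check in line 4. If no rule requests a draw, then $\hat\theta=\theta^\circ$.

Otherwise, on $E_N$ and for large $N$, we have $\kappa_{N,\hat\jmath}\le M_N-2/J$. Given the pilot, $\theta^\circ$ then requests at most $N(M_N-1/J)$ further draws, except with probability $e^{-2N/J^4}$. Since $(n+1)L\le N/J$ eventually, $\hat\theta=\theta^\circ$ with probability $1-o(N^{-2})$.

Also $|\hat\theta-\theta^\circ|\le J$, so $N\,\mathbb E(\hat\theta-\theta^\circ)^2\to0$. Conditioning on the pilot now gives

$$\mathcal R_N(\hat\theta,P_N)=\mathbb Er_{N,\hat\jmath}+o(1),$$

which proves (i).

**Step 3: The Limit Law.** Under (ii), $r_{N,\hat\jmath}\ge V-o(1)$ on $E_N$, while $\limsup\mathbb Er_{N,\hat\jmath}\le V$. Therefore $r_{N,\hat\jmath}\to V$ in $L_1$, and the risk converges to $V$.

Given the pilot, the last $N-n$ summands of $\theta^\circ$ are i.i.d. They satisfy Lindeberg's condition uniformly in $\hat\jmath$, because $|C_{\hat\jmath}|\le J=o(\sqrt N)$ and $A^2$ is uniformly integrable. The pilot contributes $O_p(\sqrt{n/N})$ to $\sqrt N(\theta^\circ-\theta)$. This gives the normal limit.

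Finally, the average of the $A_i^2$ differs from its mean by $o_p(1)$, by uniform integrability. The average of the $2A_iC_i+C_i^2$ differs from its mean given the pilot by $O_p(J^2/\sqrt N)$. Hence $\hat\sigma^2=r_{N,\hat\jmath}+o_p(1)$. $\square$

**Proof of part (b).** We may assume $V_P(M)>0$. First let $M<\infty$. Clip each of

$$m-\theta,\qquad(\tau-m)/k^*,\qquad A-\tau$$

to $[-B,B]$. Center the results unconditionally, given $X$, and given $(X,Z)$, respectively, and call them $s_1,s_2,s_3$. Clipping does not increase a variance, so $\mathbb E[s_2^2\mid X]\le v/k^{*2}\le\rho^2$.

For $|h|\le h_0=c'/\sqrt N$, put

$$dP^h=(1+hs_1)(1+hs_2)(1+hs_3)\,dP .$$

These laws lie in $\mathcal N_{7Bc'/\sqrt N}(P)$ for large $N$.

The score of a procedure's transcript is a sum of martingale differences of the form $s/(1+hs)$. There are three for each initial observation and one, with $s=s_2$, for each query. Its Fisher information is therefore at most

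$$N\big(\sigma^2_{\rm eff}+\mathbb E[v/k^{*2}]+M\rho^2+o(1)\big)=N(V_P(M)+o(1)).$$

The equality holds because $v/k^{*2}=\rho^2$ wherever $k^*>1$, so that $M\rho^2=\mathbb E[(k^*-1)v/k^{*2}]$.

Moreover, $\theta'(h)=\dot\theta_B+O(h)$, where $\dot\theta_B=\mathbb E[A(s_1+s_2+s_3)]\to V_P(M)$ as $B\to\infty$. By (A.1), the lower limit of the maximal risk over these laws is at least

$$\dot\theta_B^2/(V_P(M)+\pi^2/c'^2).$$

Let $c'\to\infty$ and then $B\to\infty$. For $M=\infty$, use $s_2=0$. The queries then carry no information, and the same argument gives $\sigma^2_{\rm eff}$. $\square$

**Proof of part (a).** The budget holds by construction. The rule applied to prompt $i$ is determined by earlier prompts, so $\hat\theta$ is unbiased.

Let $r_j$ and $\kappa_j$ be the variance and cost of rule $j$ under $P$. Under $P_N$, the law of $(X,A,Z_0,\dots,Z_J)$ has density $1+O(J/\sqrt N)$ relative to its law under $P$. Thus $A^2$ is uniformly integrable, and

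$$\max_{j\le J}\big(|r_{N,j}-r_j|+|\kappa_{N,j}-\kappa_j|\big)=O(J^3/\sqrt N)\to0. \tag{A.2}$$

Approximate $\tau-m$ in $L_2(P)$ by rational simple functions $g$. If $M<\infty$, approximate $1+(1-\epsilon)(k^*-1)$ in $L_1(P)$ by rational simple functions $k\ge1$, and then let $\epsilon\downarrow0$. If $M=\infty$, take $k$ to be a large constant. Proposition 3.2 and dominated convergence give

$$\inf\{r_j:\kappa_j<M\}\le V_P(M).$$

By Lemma A.1(i), $\limsup\mathcal R_N(\hat\theta,P_N)\le V_P(M)$.

Next fix any $j$ and any finite $M'>\kappa_j$. Lemma A.1(i) at budget $M'$, combined with part (b), gives $r_j\ge V_P(M')\ge\sigma^2_{\rm eff}$. By (3.1), $V_P$ is convex and hence continuous on $(0,\infty)$. Together with (A.2), these facts verify the remaining inequality in Lemma A.1(ii), for finite and for infinite $M$. $\square$

### A.3 Proof of Theorem 4.5

**Proof sketch.** The upper bound follows from Lemma A.1. For the lower bound, we show that a rule with small average bias can be made exactly unbiased at little cost. We first smooth its bias and then subtract an estimate of it. A separating hyperplane then gives one direction in which no stopping rule gathers too much information. This bound adds over prompts, even under adaptive sampling.

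**Lemma A.2 (Debiasing).** *Let $\mathcal Z$ be finite, and let $f$ be a polynomial on the simplex of laws on $\mathcal Z$ with $\|f\|_{C^2}\le\eta$, where $0<\eta\le1$. There is a bounded randomized statistic $D$ of a bounded number of draws from $Q$ such that, for every $Q$,*

$$\mathbb E_QD=f(Q),\qquad\mathbb E_QD^2\le c\eta,\qquad\mathbb E_Q[\text{number of draws}]\le4\eta .$$

*The constant $c$ depends only on $|\mathcal Z|$, and not on the degree of $f$.*

*Proof.* Let $\hat Q_t$ be the empirical law of $t$ draws. Put $D_0=f(\hat Q_1)$ and, for $1\le j\le\ell$,

$$D_j=f(\hat Q_{2^j})-\tfrac12\{f(\hat Q')+f(\hat Q'')\},$$

where $\hat Q'$ and $\hat Q''$ are the empirical laws of the two halves of the sample. Taylor's formula gives $|D_j|\le c\eta|\hat Q'-\hat Q''|^2$, so $\mathbb ED_j^2\le c\eta^24^{-j}$. The means telescope to $\mathbb Ef(\hat Q_{2^\ell})$.

Write $f(Q)=\int F\,dQ^{\otimes q}$ and take $2^\ell\ge q$. Let $D_{\ell+1}$ be the U-statistic with kernel $F$ on $2^\ell$ draws, minus the V-statistic $f(\hat Q_{2^\ell})$. Then $|D_{\ell+1}|\le c_f2^{-\ell}$, and $\sum_{j\le\ell+1}\mathbb ED_j=f(Q)$.

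Let $B_j$ be independent Bernoulli variables with means $q_j=\eta2^{-3j/2}$. Put $D=\sum_{j\le\ell+1}B_jD_j/q_j$, where $D_j$ is computed from fresh draws only when $B_j=1$. Then $D$ is unbiased and uses at most $\eta\sum_j2^{-j/2}\le4\eta$ draws on average. Finally,

$$\mathbb ED^2\le\eta^2+\sum_j\mathbb ED_j^2/q_j\le c\eta+3c_f^22^{-\ell/2}/\eta .$$

Choose $\ell$ so large that the last term is at most $\eta$. $\square$

*Proof of the theorem.*

**Step 1: The Upper Bound.** Fix an integer $b$ and consider the blind unbiased rules with $K,|C|\le b$. Their functions $\omega\mapsto(\mathbb E_\omega U^2,\mathbb E_\omega K)$ are uniformly bounded and uniformly Lipschitz on the separable space $\Omega$. Their restrictions to a countable dense set form a subset of the separable metrizable space $(\mathbb R^2)^{\mathbb N}$. Hence there is a countable subfamily from which each of these functions is obtained as a pointwise limit. The dictionary includes such a subfamily for every $b$.

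Mixing a rule of cost at most $M$ with a small proportion of the naive rule makes its cost strictly less than $M$. By bounded convergence, the dictionary therefore contains blind rules with cost below $M$ and variance arbitrarily close to $V^*_\Pi(M)$ under $\Pi$.

Their variances and costs are continuous in $W$. By Lemma A.1(i), $\limsup\mathcal R_N(\hat\theta,P_N)\le V^*_\Pi(M)$ whenever $W(\Pi_{P_N},\Pi)\to0$. A diagonal argument gives the upper bound.

**Step 2: Reduction to Finite Alphabets.** Choose finite sets $\mathcal A_0\supset\{0,1\}$ and $\mathcal Z_0$. Replace a signal outside $\mathcal Z_0$ by a fixed element of $\mathcal Z_0$. Replace a score $a\notin\mathcal A_0$ by a Bernoulli$(a)$ variable.

This preserves $m(\omega)$ and maps $\Pi$ to a profile $\Pi^0$, which is arbitrarily close to $\Pi$ when the sets are large. Each blind unbiased rule on the finite alphabets pulls back to one on the original alphabets, with the same variance and cost. So the finite-alphabet value $V^*_{\Pi^0}(M)$ is at least $V^*_\Pi(M)$.

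It thus suffices to prove the lower bound when $\Omega$ is a simplex of finite dimension $d$. We take derivatives and Lebesgue measure in its affine hull.

**Step 3: Removing a Small Bias.** Rules can be mixed, so $V^*_\Pi$ is convex and nonincreasing. Let $-\lambda\le0$ be a subgradient at $M$. Every blind unbiased rule satisfies

$$\operatorname{Var}_\Pi U+\lambda\mathbb E_\Pi K\ge\Lambda^*:=V^*_\Pi(M)+\lambda M. \tag{A.3}$$

Fix $\epsilon\in(0,1)$ and a smooth density $\varphi$ supported in the interior of $\Omega$. Let $\Pi'$ be the law of $(1-\epsilon)\omega+\epsilon\omega'$ for independent $\omega\sim\Pi$ and $\omega'\sim\varphi$. Put

$$\Pi_\epsilon=(1-\epsilon)\Pi'+\epsilon\,\mathrm{Unif}(\Omega),\qquad\theta_\epsilon=\int m\,d\Pi_\epsilon .$$

Then $W(\Pi_\epsilon,\Pi)\le2\epsilon$. For any blind rule, biased or not, define

$$\beta(\omega)=\mathbb E_\omega U-m(\omega),\qquad\Lambda=\mathbb E_{\Pi_\epsilon}[(U-\theta_\epsilon)^2+\lambda K].$$

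We claim that, along any sequence of blind rules,

$$\|\beta\|_{L_1(\Pi_\epsilon)}\to0\quad\Longrightarrow\quad\liminf\Lambda\ge(1-\epsilon)^3\Lambda^*. \tag{A.4}$$

Passing to a subsequence, we may assume that $\Lambda$ is bounded.

Modify each rule as follows. Draw $\omega'\sim\varphi$. With probability $\epsilon$, replace $(A,Z_0)$ by a draw from $\omega'$. Independently replace each later signal, with probability $\epsilon$, by a draw from $Q_{\omega'}$. The altered data have type $(1-\epsilon)\omega+\epsilon\omega'$. Run the rule on them to obtain $U'$ after $\tilde K$ draws, and return

$$\tilde U=\Big(U'-\epsilon\int m\varphi\Big)\Big/(1-\epsilon).$$

Since $\Pi'\le\Pi_\epsilon/(1-\epsilon)$,

$$\operatorname{Var}_\Pi\tilde U+\lambda\mathbb E_\Pi\tilde K\le(1-\epsilon)^{-3}\Lambda. \tag{A.5}$$

The bias of $\tilde U$ is

$$\tilde\beta(\omega)=\frac1{(1-\epsilon)\epsilon^d}\int_\Omega\beta(w)\,\varphi\Big(\frac{w-(1-\epsilon)\omega}{\epsilon}\Big)dw .$$

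Differentiating under the integral and using $\Pi_\epsilon\ge\epsilon\,\mathrm{Unif}(\Omega)$, we obtain $\|\tilde\beta\|_{C^3}\le c_\epsilon\|\beta\|_{L_1(\Pi_\epsilon)}\to0$.

The score $A$ cannot be resampled, so we must rewrite this bias before estimating it. Conditioning on $(A,Z_0)$ gives

$$\tilde\beta(\omega)=\sum_{a,z}\omega(a,z)\,c_{a,z}(Q_\omega),$$

where each $c_{a,z}$ is a polynomial because $\tilde K$ is bounded. Put

$$f_{a,z}(Q)=c_{a,z}(Q)-c_{0,z}(Q)+\sum_{z'}Q(z')c_{0,z'}(Q).$$

Then $\mathbb E_\omega f_{A,Z_0}(Q_\omega)=\tilde\beta(\omega)$.

Let $\partial_{a,z}$ be the derivative in the direction $\delta_{(a,z)}-\delta_{(0,z)}$. This direction leaves $Q_\omega$ unchanged, so

$$f_{a,z}(Q)=(\partial_{a,z}\tilde\beta+\tilde\beta)(\delta_0\otimes Q).$$

Hence $\max_{a,z}\|f_{a,z}\|_{C^2}\to0$.

After observing $(A,Z_0)$, apply Lemma A.2 to $f_{A,Z_0}$ with fresh draws. Then $\tilde U-D$ is a blind unbiased rule, and both $\mathbb ED^2$ and the added cost tend to zero. Now (A.3) and (A.5) give (A.4).

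**Step 4: A Least Favorable Direction.** Fix $\gamma<(1-\epsilon)^3\Lambda^*$. Consider the pairs $(\beta,t)$ in which $\beta$ is the bias of a blind rule with $\Lambda\le t$. Mixing rules shows that they form a convex subset of $L_1(\Pi_\epsilon)\times\mathbb R$. By (A.4), its closure omits $(0,\gamma)$.

The Hahn–Banach theorem gives a bounded function $s'$ and a number $\alpha$ such that $\int s'\beta\,d\Pi_\epsilon+\alpha t>\alpha\gamma$ on this set. The naive rule with large $t$ shows that $\alpha>0$. With $s=-s'/(2\alpha)$, every blind rule therefore satisfies

$$\Lambda-2\int s\beta\,d\Pi_\epsilon\ge\gamma. \tag{A.6}$$

Put $\bar s=\int s\,d\Pi_\epsilon$, $s_0=s-\bar s$ and $\dot\theta=\int s_0m\,d\Pi_\epsilon$. For a history $H=(a,z_0,\dots,z_l)$, let $S(H)$ be the posterior mean of $s_0(\omega)$ under the prior $\Pi_\epsilon$. Every history has positive probability, and a stopping rule does not change the posterior.

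Take any bounded blind stopping rule $K$, with final history $H$, and let it return $U=\theta_\epsilon+\bar s+S(H)$. Under $\Pi_\epsilon$,

$$\Lambda=\bar s^2+\mathbb ES(H)^2+\lambda\mathbb EK,\qquad\int s\beta\,d\Pi_\epsilon=\bar s^2+\mathbb ES(H)^2-\dot\theta .$$

Substituting in (A.6) shows that every such stopping rule satisfies

$$\mathbb E_{\Pi_\epsilon}S(H)^2\le\lambda\mathbb E_{\Pi_\epsilon}K+2\dot\theta-\gamma. \tag{A.7}$$

**Step 5: Adding Information over Prompts.** Put $d\Pi^h=(1+hs_0)\,d\Pi_\epsilon$ for $|h|\le h_0=N^{-1/4}$, and let $u=h_0\|s_0\|_\infty\to0$. Consider the experiment in which the $N$ prompts have hidden types $\omega_i$, drawn independently from $\Pi^h$. The target is $\theta_\epsilon+h\dot\theta$.

Fix a procedure with budget $M$, and let $H_i$ be the final history of prompt $i$, containing $K_i$ extra draws. Relative to $h=0$, the transcript has likelihood $\prod_i(1+hS(H_i))$. Its score is

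$$\sum_i\frac{S(H_i)}{1+hS(H_i)} .$$

Evaluated at the current history, the $i$th summand is the conditional mean under $h$ of $s_0(\omega_i)/(1+hs_0(\omega_i))$ given the current transcript. It is therefore a martingale. These martingales start from independent centered values, and each query moves only one of them. Their final values are thus orthogonal.

Let $\mathbb E^{h,i}$ refer to the experiment in which $\omega_i\sim\Pi_\epsilon$ while the other types have law $\Pi^h$. Relative to it, the transcript under $h$ has density $1+hS(H_i)\ge1-u$. Therefore

$$I(h)=\sum_i\mathbb E^{h,i}\frac{S(H_i)^2}{1+hS(H_i)},\qquad\sum_i\mathbb E^{h,i}K_i\le\frac{\sum_i\mathbb E_hK_i}{1-u}\le\frac{MN}{1-u}.$$

Under $\mathbb E^{h,i}$, the types and full data streams of the other prompts act as independent randomization. So $K_i$ is a bounded blind stopping rule, and (A.7) applies. This yields

$$I(h)\le\frac N{1-u}\Big(\frac{\lambda M}{1-u}+2\dot\theta-\gamma\Big).$$

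Now use (A.1) and the inequality $\dot\theta^2/b\ge2\dot\theta-b$ for $b>0$. Uniformly over procedures, $N$ times the Bayes risk is at least $\gamma-\lambda M-o(1)$.

**Step 6: Returning to Observed Prompts.** Fix $N$ and a procedure. Clipping its output to $[0,1]$ does not increase its risk. Draw $h$ from the prior $\mu$. Construct a random law $P$ by making $X$ uniform on $B$ distinct prompts and giving them independent types from $\Pi^h$.

As $B\to\infty$, we have $W(\Pi_P,\Pi^h)\to0$ and $\theta(P)-\theta_\epsilon-h\dot\theta\to0$ in probability. The sampled prompts are distinct with probability at least $1-N^2/B$. Given any distinct sampled prompts, the data follow the experiment of Step 5.

The loss is bounded, and $W(\Pi^h,\Pi)\le2\epsilon+u$. Hence, whenever $2\epsilon+u<\delta$, letting $B\to\infty$ gives

$$\sup_{W(\Pi_P,\Pi)\le\delta}\mathcal R_N(\tilde\theta,P)\ge\gamma-\lambda M-o(1).$$

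Let $N\to\infty$, then $\gamma\uparrow(1-\epsilon)^3\Lambda^*$, and then $\epsilon\downarrow0$. The right side tends to $V^*_\Pi(M)$. $\square$

### A.4 Proof of Corollary 4.7

For every $k$ allowed in (3.1), the Cauchy–Schwarz inequality gives $\bar\sigma^2\le\mathbb E[v/k]\,(M+1)$. For the upper bounds, take $k=M+1$ and $k=1+M\sqrt v/\bar\sigma$. $\square$

### A.5 Proof of Corollary 4.8

The profiles of laws in $\mathcal N_{c/\sqrt N}(P)$ converge uniformly to $\Pi_P$. Theorems 4.2(b) and 4.5 therefore give $V_P\le V^*_{\Pi_P}$. The naive rule gives $V^*_{\Pi_P}\le\sigma^2_{\rm naive}$.

**Part (a).** Write $\tau=t(Z)$ with $0\le t\le1$. Put $\epsilon=M^{-1/3}$ and $q=\lceil M^{2/3}\rceil$. Draw $q$ pairs of signals, and let $\hat v$ be the average of $\frac12(t(Z)-t(Z'))^2$ over the pairs. Given $X$, it has mean $v$ and variance at most $v/(2q)$. Hence $\mathbb E[(\sqrt{\hat v}-\sqrt v)^2\mid X]\le\epsilon^2$.

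For $w=\sqrt{\hat v}+\epsilon$, this bound and Jensen's inequality give $\sqrt v\le\mathbb E[w\mid X]\le\sqrt v+\epsilon$. The identity

$$v/w=2\sqrt v-w+(\sqrt v-w)^2/w$$

then gives $\mathbb E[v/w\mid X]\le\sqrt v+4\epsilon$.

Let $M'=M-2q-1$, which is positive for large $M$. Take $\lceil M'w/(\bar\sigma+\epsilon)\rceil$ fresh draws, and return $A-t(Z_0)$ plus the average of $t$ over them. This rule is blind and unbiased, and its cost is at most $M$. Its variance is at most

$$\sigma^2_{\rm eff}+\frac{(\bar\sigma+\epsilon)(\bar\sigma+4\epsilon)}{M'}=\sigma^2_{\rm eff}+\frac{\bar\sigma^2}{M+1}+O(M^{-4/3}).$$

Compare this with the lower bound of Corollary 4.7, which is trivially valid also when $\Delta=0$.

**Part (b).** Put $\alpha=4M^{-2/3}$, which is below $1/2$ for large $M$. Take three equally likely prompts, on which $A=Z$ is Bernoulli with mean $b\in\{0,\alpha,1/2\}$. Then $1/6\le\bar\sigma\le1/3$.

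Fix a blind unbiased rule of cost at most $M$, and put $r_b=\operatorname{Var}_bU$ and $k_b=1+\mathbb E_bK$. Its variance is $\sigma^2_{\rm eff}+\frac13\sum_br_b$, and $\frac13\sum_bk_b\le M+1$.

For $0<b<1$, differentiating $\mathbb E_bU=b$ and applying the Cauchy–Schwarz inequality gives $r_bk_b\ge b(1-b)$ (Wolfowitz, 1947). With $\zeta=\bar\sigma/(M+1)$, it follows that

$$r_b+\zeta^2k_b\ge2\zeta\sqrt{b(1-b)} .$$

If $\alpha k_0\ge1/2$, then $\zeta^2k_0\ge\zeta^2/(2\alpha)$. Otherwise, couple the runs under $b=0$ and $b=\alpha$. They differ with probability at most $\alpha k_0<1/2$. Since $U^2+(U-\alpha)^2\ge\alpha^2/2$, we get $r_0+r_\alpha\ge\alpha^2/4$.

In both cases, for an absolute constant $c>0$,

$$\frac13\sum_br_b\ge2\zeta\bar\sigma-\zeta^2(M+1)+\frac13\min\Big\{\frac{\zeta^2}{2\alpha},\ \frac{\alpha^2}4-2\zeta\sqrt\alpha\Big\}\ge\frac{\bar\sigma^2}{M+1}+cM^{-4/3}.$$

Corollary 4.7 gives $V_P(M)\le\sigma^2_{\rm eff}+\bar\sigma^2/(M+1)+O(M^{-2})$, which completes the proof. $\square$

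### A.6 Proof of Proposition 4.9

Use the dictionary of rules

$$U_f=A+\sum_zf(X,z)-\frac{f(X,Z)}{p(Z\mid X)},$$

where each $f(\cdot,z)$ is a rational simple function and only finitely many are nonzero. These rules are unbiased and request no draws. Their corrections have known bounds in terms of $\underline p$.

With $g=f/p$,

$$\operatorname{Var}U_f=\sigma^2_{\rm eff}+\mathbb E\operatorname{Var}(g-\tau\mid X).$$

The last term is nonnegative and at most

$$\sum_z\mathbb E\,\frac{\{f(X,z)-\tau(X,z)p(z\mid X)\}^2}{p(z\mid X)} .$$

Since $\mathbb E\tau^2<\infty$, setting $f=0$ outside a large finite set of $z$ makes the tail of this sum arbitrarily small. For each remaining $z$, approximate $\tau(\cdot,z)p(z\mid\cdot)$ in $L_2$ and use $p\ge\underline p(z)$. Hence $\inf_f\operatorname{Var}U_f=\sigma^2_{\rm eff}$.

The generator is the same under $P_N$ and $P$, so each $U_f$ is a fixed function of $(X,Z,A)$ and (A.2) holds. Lemma A.1 now gives the result. $\square$
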